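# Choosing the Weights of a Weighted Center in Linear Programming: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor-corrector algorithm of Zhang and El-Bakry converges to the weighted center of the solution set of a linear program for given weights, and its authors suggest using the weights to make chosen variables large. We determine how far this idea can be carried in polynomial time. The $n$ weights are required to have mean one, a fixed positive lower bound, and a fixed bound on their mean power divergence of order $p$ from the unit weights. If $p\le 1/2$, or if the lower bound makes the divergence bound redundant for all $n$, the attainable centers form a convex set, and weights that are optimal to any accuracy can be found in polynomial time. In every other case the set can be nonconvex and, unless P = NP, the best approximation ratio for minimizing a variable is $\Theta(n)$. For maximizing a variable it is then a constant greater than one if $1/2<p<1$, $\Theta(\log n)$ if $p=1$, and $\Theta(n^{1-1/p})$ if $1<p\le\infty$.

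**Keywords:** Weighted center of the solution set, weight selection, power divergence, hardness of approximation.

**Abbreviated Title:** Choosing the Weights of a Center

## 1 Introduction

When a linear program has many solutions, it can matter which one is returned. Data Envelopment Analysis, for example, calls for strictly complementary solutions (Ref. 1). With such applications in mind, Zhang and El-Bakry (Ref. 2) modified the Mizuno-Todd-Ye algorithm so that, from a suitable starting point, it converges to a prescribed weighted center of the solution set. Their $O(\sqrt nL)$ iteration bound holds when the weights are bounded away from zero, and they propose weights as a means of obtaining large values for selected variables. The weights, however, are an input to their algorithm. A natural strengthening would be a polynomial algorithm that also finds the best weights. Some restriction is needed, because every point in the relative interior of the solution set is the center for some weights. Our objective is to decide, for a standard family of restrictions, exactly when this strengthening is possible and by how much it fails otherwise.

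Most related work also takes the weights as given. Gonzaga and Tapia (Ref. 3) proved that the unmodified Mizuno-Todd-Ye iterates converge to the unweighted center. Other algorithms for centers are given in (Refs. 4–6). The closest work that we know is of two kinds. Karimi, Moazeni and Tunçel (Ref. 7) study the geometry of the weight space and search the whole simplex of weights for a center of high utility. Moitra and Rohatgi (Ref. 8) give algorithms and conditional lower bounds for deciding how much reweighting is needed to change the sign of a least-squares coefficient. We are not aware of an earlier hardness result for choosing the weights of an analytic center.

Consider the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},$$

with rational data, $x,z\in\mathbf R^n$, and $A$ of full row rank. We assume that a strictly feasible pair exists. The solution set is then bounded, and for each $i$ exactly one of $x_i,z_i$ is positive on its relative interior. These $n$ variables can be identified in polynomial time. Using them as coordinates and renaming the data, we write the solution set as

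$$\mathcal P=\{x\in\mathbf R^n: Ax=b,\ x\ge 0\},$$

a bounded set that contains a positive vector, with $A$ again of full row rank. Conversely, every such $\mathcal P$ arises in this way, by taking $c=0$. For $w>0$ the *$w$-center* is

$$x^w=\arg\max\Big\{\sum_i w_i\ln x_i: x\in\mathcal P\Big\}.$$

It is unchanged when $w$ is multiplied by a positive scalar. For a set $W$ of weights, let $\mathcal C(W)=\{x^w:w\in W\}$.

Let $e$ be the vector of ones. We measure the distance from $w$ to $e$ by the power divergences of Cressie and Read (Ref. 9), which are generated by

$$\phi_p(t)=\frac{t^p-1-p(t-1)}{p(p-1)},\qquad \phi_0(t)=t-1-\ln t,\qquad \phi_1(t)=t\ln t-t+1 .$$

Each $\phi_p$ is convex and nonnegative, with $\phi_p(1)=\phi_p'(1)=0$ and $\phi_p''(t)=t^{p-2}$. Throughout, $p$, $\theta>0$ and $\omega\in(0,1)$ are fixed rational numbers, and the *admissible weights* are

$$W_n=\Big\{w:\ e^Tw=n,\ \ \min(w)\ge\omega,\ \ \sum_i\phi_p(w_i)\le\theta n\Big\}.\tag{1}$$

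We also allow $p=\infty$, in which case the last condition is replaced by $\max(w)\le1+\theta$. The first two conditions are those of (Ref. 2). For $p=1/2$, $1$ and $2$, the third bounds the Hellinger distance, the relative entropy and the Euclidean distance, respectively. The two problems that we study are

$$\text{(MAX)}\quad \max\{x_1^w: w\in W_n\},\qquad\qquad \text{(MIN)}\quad\min\{x_1^w:w\in W_n\}.$$

If $0<p<1$ and $e^Tw=n$, the divergence bound reads

$$\sum_i w_i^p\ge(1-p(1-p)\theta)\,n .\tag{2}$$

It follows from $\min(w)\ge\omega$ when $\theta\ge\theta^*:=(1-\omega^p)/(p(1-p))$. We say that the parameters are in the *convex range* if $p\le1/2$, or if $1/2<p<1$ and $\theta\ge\theta^*$. All other parameters form the *nonconvex range*. Assuming P $\ne$ NP, Theorem 4.1 gives the following best ratios for polynomial algorithms.

| Parameters | $\mathcal C(W_n)$ always convex | (MAX) | (MIN) |
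|---|---|---|---|
| convex range | yes | any accuracy | any accuracy |
| $1/2<p<1,\ \theta<\theta^*$ | no | a constant $>1$ | $\Theta(n)$ |
| $p=1$ | no | $\Theta(\log n)$ | $\Theta(n)$ |
| $1<p\le\infty$ | no | $\Theta(n^{1-1/p})$ | $\Theta(n)$ |

In the last three rows the ratios are attained, up to constant factors, by rules that ignore the data.

The set $\mathcal C(W)$ has a second meaning. Let $W$ be a compact set of positive weights with $e^Tw=n$. In the original linear program, consider the neighborhood formed by the strictly feasible points with $Xz/\mu\in W$, where $X=\operatorname{diag}(x)$ and $\mu=x^Tz/n$. A strictly feasible sequence with $\mu\to0$ and $Xz/\mu\to w$ converges to the $w$-center (Ref. 10), and the $w$-central path supplies such a sequence (Ref. 11). Hence $\mathcal C(W)$ is exactly the set of solutions that can be approached inside the neighborhood. It is the ambiguity that the shrinking neighborhoods of (Ref. 2) remove.

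Norms are Euclidean, and square roots of vectors are taken componentwise. Section 2 gives the algorithms. Section 3 constructs polytopes from graphs and proves two estimates for their centers. The lower bounds and the main theorem are in Section 4, and Section 5 has some closing remarks.

## 2 Algorithms for Choosing Weights

By the Lagrange conditions, a positive $x\in\mathcal P$ equals $x^w$ if and only if

$$w=Xz,\qquad z=A^Ty\quad\text{for some }y.\tag{3}$$

In that case $\sum_iw_ix'_i/x^w_i=b^Ty=e^Tw$ for every $x'\in\mathcal P$. For $e^Tw=n$ this gives the well-known bounds [see (Ref. 6), for example]

$$\frac{w_1}{n}\max_{\mathcal P}x_1\le x_1^w\le\max_{\mathcal P}x_1 .\tag{4}$$

They suggest giving the first variable as much weight as possible. For $p>1/2$ define

$$\rho_n=1\ \ (p<1),\qquad \rho_n=\ln n\ \ (p=1),\qquad \rho_n=n^{1-1/p}\ \ (1<p\le\infty).$$

**Lemma 2.1** Let $p>1/2$. Every $w\in W_n$ has $\max(w)=O(n/\rho_n)$. The choice $w=e$ solves (MIN) within a factor $n/\omega$, and a rational weight vector that does not depend on $A$ or $b$ solves (MAX) within a factor $O(\rho_n)$.

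**Proof:** As $t\to\infty$, $\phi_p(t)$ has order $t$, $t\ln t$ or $t^p$ according as $p<1$, $p=1$ or $1<p<\infty$. Since $\phi_p(w_i)\le\theta n$, the first claim follows; it is immediate for $p=\infty$. The second claim follows from (4).

For the third, let $w_1=1+\gamma$ and $w_i=1-\gamma/(n-1)$ for $i>1$, where $\gamma$ is rational and $c_0n/\rho_n\le\gamma\le2c_0n/\rho_n$. Let the constant $c_0$ be small and $n$ large. Then $\min(w)\ge\omega$. For finite $p$ we have $\phi_p(w_1)\le\theta n/2$ and $\phi_p(w_i)\le\theta/2$ for $i>1$, and for $p=\infty$ we have $\gamma\le\theta$. So $w\in W_n$, and (4) applies. For the remaining bounded values of $n$, use $w=e$. $\square$

To do better, we treat $x$ and $y$ in (3) as the unknowns. Square roots of complementarity products are the usual coordinates of target-following methods (Ref. 12). We use their concavity.

**Lemma 2.2** Let $\Gamma\subset\mathbf R^n_+$ be convex, and suppose that $v\in\Gamma$ and $v'\ge v$ imply $v'\in\Gamma$. Let $W=\{w>0:e^Tw=n,\ \sqrt w\in\Gamma\}$. Then

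$$\mathcal K=\{(x,y): Ax=b,\ b^Ty=n,\ x>0,\ z=A^Ty>0,\ \sqrt{Xz}\in\Gamma\}$$

is convex, and so is its projection onto $x$, which is $\mathcal C(W)$.

**Proof:** Each $\sqrt{x_iz_i}$ is concave on the positive quadrant. Hence at a convex combination of two points of $\mathcal K$, the vector $\sqrt{Xz}$ dominates a convex combination of two points of $\Gamma$. So $\mathcal K$ is convex. Since $e^TXz=b^Ty$, its projection is $\mathcal C(W)$ by (3). $\square$

The lemma covers the neighborhoods used in (Ref. 2), namely

$$W=\{w:e^Tw=n,\ \|w-\bar w\|\le r\},\qquad e^T\bar w=n,\quad 0<r\le\min(\bar w)/2 .$$

To see this, let $h(d)=d^2$ for $d\le r$ and $h(d)=2rd-r^2$ for $d>r$. The norm bound is equivalent to $\sum_ih(w_i-\bar w_i)\le r^2$. When $e^Tw=n$, this in turn is equivalent to

$$\sum_i\max(0,\bar w_i+r-w_i)^2\le(n+1)r^2 .$$

As a function of $\sqrt{w_i}$, the $i$-th term is nonincreasing, and it is convex where $w_i\ge(\bar w_i+r)/3$. This includes the region $w_i\ge\bar w_i-r$, to which we may restrict $\Gamma$. Thus, even without shrinking, these neighborhoods leave a convex set of possible limits.

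**Lemma 2.3** In the convex range, $\mathcal C(W_n)$ is convex. Given a rational vector $d$ and a positive integer $B$, one can find a rational $w\in W_n$ for which $d^Tx^w$ is within $2^{-B}$ of its maximum, in time polynomial in $B$ and the size of $(A,b,d)$.

**Proof:** If the divergence bound is redundant, $W_n$ is the same as for $p=1/2$ and $\theta=4$. So assume $p\le1/2$. When $e^Tw=n$, we have $\sum_i\phi_p(w_i)=\sum_i\chi(\sqrt{w_i})$, where

$$\chi(v)=\frac{v^{2p}-1}{p(p-1)}\quad(p\neq0),\qquad \chi(v)=-2\ln v\quad(p=0).$$

This function is convex and decreasing because $p\le 1/2$. Lemma 2.2 therefore applies with $\Gamma=\{v\ge\sqrt\omega\,e:\sum_i\chi(v_i)\le\theta n\}$. Moreover, $g(x,y)=\sum_i\chi(\sqrt{x_iz_i})$ is convex.

We use the following result (Ref. 13, Section 4.3). Suppose that a compact convex set $\mathcal K$ lies between known balls of radii $r$ and $R$ about a known point $\bar\zeta$. Suppose also that, for any rational $\zeta$ and $\nu>0$, we can assert in polynomial time either that $\zeta$ is within $\nu$ of $\mathcal K$ or that the $\nu$-ball about $\zeta$ is not contained in $\mathcal K$. Then, for a linear objective, we can find in polynomial time a point within $\nu$ of $\mathcal K$ whose value is at least that of every point whose $\nu$-ball lies in $\mathcal K$, less $\nu$.

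We work in rational coordinates on the affine space $\{Ax=b,\ b^Ty=n\}$. By approximating the unweighted center (Ref. 5), we obtain in polynomial time a rational point $\bar\zeta=(\bar x,\bar y)$ of this space with $\bar x>0$, $\bar X\bar z\ge(1+\omega)e/2$ and $g(\bar\zeta)\le\theta n/2$. This point has polynomial size, so it admits an inner radius $r$ with $\ln(1/r)$ polynomially bounded. On $\mathcal K$ we have $x\in\mathcal P$, $z>0$ and $\bar x^Tz=n$, which gives an outer radius $R$ with $\ln R$ polynomially bounded. The set $\mathcal K$ is closed because $Xz\ge\omega e$ on it.

If the $\nu$-ball about $\zeta$ lies in $\mathcal K$, then $\zeta$ is a convex combination of $\bar\zeta$ and a point of $\mathcal K$, with coefficient at least $\nu/R$ on $\bar\zeta$. Hence $g(\zeta)\le\theta n(1-\nu/(2R))$. The required assertion can thus be made by testing $x>0$ and $Xz\ge\omega e$ exactly and evaluating $g$ to within $\theta n\nu/(5R)$.

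Moving an optimal point a fraction $\nu/r$ of the way to $\bar\zeta$ gives a point whose $\nu$-ball lies in $\mathcal K$. Moving the computed point a fraction $\nu/(r+\nu)$ of the way to $\bar\zeta$ gives a rational point $(x,y)\in\mathcal K$. The total loss is at most $2^{-B}$ for a $\nu$ of polynomial size. We return $w=XA^Ty$, for which $x^w=x$. $\square$

## 3 Polytopes from Graphs

Let $\alpha(G)$ be the largest size of an independent set in a graph $G$. Our reductions start from the following consequence of the PCP theorem (Refs. 14, 15).

**Lemma 3.1 (Arora et al.; Berman-Karpinski)** There is a constant $\delta>0$ for which the following is NP-hard. Given a graph $G=(V,E)$ with $N$ vertices and maximum degree at most three, and an integer $k$, distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-4\delta N$.

We take $\delta$ rational and at most $1/10$. We may assume that $G$ has no isolated vertices, since they can be deleted and $k$ lowered accordingly. We may also assume $4\delta N\le k\le N$, since otherwise one alternative is impossible.

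It is convenient to describe a polytope by a list of affine functions $s_i(u)$, called *constraints*, that must be nonnegative. Suppose the polytope is bounded and has a point where all $s_i$ are positive. Then $u\mapsto(s_i(u))_i$ maps it bijectively onto a set of the form $\mathcal P$, whose equations can be computed in polynomial time. Each constraint becomes a variable with its own weight, and any one of them may be designated $x_1$. A *constant constraint* is the function $1$; its weight has no effect on the center.

For a linear function $f$ and a real number $\tau$, the *tilted center* is the unique maximizer of

$$\sum_iw_i\ln s_i(u)+\tau f(u).$$

The tilt will account for constraints that are added at the end of the reduction.

Fix a rational $\varepsilon\in(0,1/4]$ and a positive integer $M$, and put

$$\Lambda=2M\varepsilon^2 .$$

The polytope $Q_0\subset\mathbf R^V$ has two kinds of constraints:

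- the *light* constraints $u_v$ for $v\in V$ and $1-u_v-u_{v'}$ for $vv'\in E$, at most $3N$ in all;
- the *heavy* constraints, consisting for each $v$ of $M$ copies of each of the functions $h_v^\pm=1\pm\varepsilon(1+u_v)$.

The use of repeated redundant constraints to steer centers follows Deza, Nematollahi, Peyghami and Terlaky (Ref. 16). On $Q_0$ we have $0\le u\le e$ and $1/2\le h_v^\pm\le3/2$. The vertices with $u_v>1/2$ form an independent set, so there are at most $\alpha(G)$ of them.

Let $I$ be an independent set with indicator vector $1_I$. The weights $w^I$ are $1\pm2\varepsilon$ on the copies of $h_v^\pm$ for $v\in I$, and $1$ on all other constraints. Their mean is one.

**Lemma 3.2** Let $Q$ be $Q_0$, or a polytope obtained from it by adding variables and constraints, and suppose that $Q$ has a point with $u=1_I$. Let $\ell$ be the number of constraints that are neither heavy nor constant, and let $0\le f\le2N$ on $Q$. For the weights $w^I$ and $|\tau|\le1$, the tilted center satisfies

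$$\|u-1_I\|^2\le3(\ell+2N)/\Lambda .$$

**Proof:** Let $H(u)$ be the weighted sum of the logarithms of the heavy constraints. It is separable, and each of its diagonal second derivatives is at most $-(4/9)\,2M\varepsilon^2\le-\Lambda/3$. At $1_I$, the derivative $\partial H/\partial u_v$ is zero for $v\in I$ and negative for $v\notin I$. Hence

$$\nabla H(u)^T(1_I-u)\ge\nabla H(1_I)^T(1_I-u)+\tfrac\Lambda3\|u-1_I\|^2\ge\tfrac\Lambda3\|u-1_I\|^2 .$$

Let bars denote values at the given point with $u=1_I$. The derivative of the tilted objective in the direction of that point is zero, so

$$\nabla H(u)^T(1_I-u)=\sum_{i\text{ not heavy}}\Big(1-\frac{\bar s_i}{s_i}\Big)-\tau(\bar f-f)\le\ell+2N. \qquad\square$$

If $|I|=k$, the divergence of $w^I$ is

$$kM\big(\phi_p(1+2\varepsilon)+\phi_p(1-2\varepsilon)\big)=\Lambda\big(2k+O(\varepsilon)N\big).\tag{5}$$

So moving one coordinate from near $0$ to near $1$ costs about $2\Lambda$. The next lemma shows that, up to a small error, moving it part of the way costs more than the proportional amount. This is where the threshold enters. For $1/2<p<1$ we have $\phi_p(t)/t\to1/(1-p)>2$ as $t\to\infty$. Thus there are a rational $\kappa\in(0,1]$ and a constant $C_0$ such that

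$$\phi_p(t)\ge(2+\kappa)t-C_0\qquad(t>0).\tag{6}$$

**Lemma 3.3** Let $1/2<p<1$. There are $\varepsilon_0,C_1>0$, depending only on $p$, with the following property. If $\varepsilon\le\varepsilon_0$, $w>0$ and $\tau\le1$, then the center of $Q_0$ tilted by $\tau\sum_vu_v$ satisfies

$$\frac1\Lambda\sum_i\phi_p(w_i)\ \ge\ \sum_v\Big(2u_v+\frac\kappa2u_v(1-u_v)^2\Big)-C_1\Big(\varepsilon+\frac1\Lambda\Big)N .$$

**Proof:** Fix $v$. Let $w_v$ be the weight of the constraint $u_v$, and let $S^\pm$ be the total weight of the copies of $h_v^\pm$. The edge constraints are nonincreasing in $u_v$ and $\tau\le1$, so stationarity in $u_v$ gives

$$\varepsilon\Big(\frac{S^+}{h_v^+}-\frac{S^-}{h_v^-}\Big)\ge-\frac{w_v}{u_v}-1 .\tag{7}$$

Also, since $h_v^+h_v^-\le1$,

$$\varepsilon M\Big(\frac1{h_v^-}-\frac1{h_v^+}\Big)\ge\Lambda(1+u_v).\tag{8}$$

For small $|\xi|$, the concave function $\xi(t-1)-\phi_p(t)$ attains its maximum at $t=1+\xi+O(\xi^2)$. Therefore

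$$\phi_p(t)\ge\xi(t-1)-\xi^2/2-O(|\xi|^3)\qquad\text{uniformly in }t>0 .$$

Put $\lambda=2u_v+\kappa u_v(1-u_v)\in[0,3]$. Apply the last inequality to the weight of each copy of $h_v^\pm$, with $\xi=\pm\varepsilon\lambda/h_v^\pm$, and add. By (7) and (8), these $2M$ weights have total divergence at least

$$\lambda\Big(\Lambda(1+u_v)-\frac{w_v}{u_v}-1\Big)-\frac{\Lambda\lambda^2}2-O(\varepsilon\Lambda).$$

By (6), $\lambda w_v/u_v\le(2+\kappa)w_v\le\phi_p(w_v)+C_0$. Hence these weights and $w_v$ together have divergence at least

$$\Lambda\big(\lambda(1+u_v)-\lambda^2/2\big)-O(\varepsilon\Lambda+1).$$

Write $\lambda=2u_v+a$, where $a=\kappa u_v(1-u_v)\le1-u_v$. Then

$$\lambda(1+u_v)-\lambda^2/2=2u_v+a(1-u_v)-a^2/2\ \ge\ 2u_v+a(1-u_v)/2 .$$

Sum over $v$. The weights of the edge constraints contribute nonnegative terms, and the lemma follows. $\square$

## 4 Complexity of Choosing Weights

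In the next two lemmas the parameters are in the nonconvex range. Let $\sigma=1$ if $p\ge1$. If $p<1$, let $\sigma=(1-p(1-p)\theta)^{1/p}$, so that $\omega<\sigma<1$. We call $w$ a *scaled weight vector* if $\sigma w\in W_n$. The centers of scaled weight vectors are exactly the points of $\mathcal C(W_n)$.

For $1/2<p<1$ we have

$$\phi_p(t)=\frac1p+\frac t{1-p}-\frac{t^p}{p(1-p)}.\tag{9}$$

Put $D=(1/\sigma-1)n$ and $\omega'=\omega/\sigma<1$. By (2) and (9), $w$ is then a scaled weight vector if and only if

$$e^Tw=n+D,\qquad\min(w)\ge\omega',\qquad\sum_i\phi_p(w_i)\le\frac D{1-p}.\tag{10}$$

**Lemma 4.1** There are constants $\eta\in(0,\delta]$ and $C$ such that the following can be computed from $(G,k)$ in polynomial time: an integer $n\in[N,CN]$, a polytope $Q$ with $n-N-2$ constraints, and a linear function $f$. We have $-n\le f\le2N$ on $Q$, and $f<\delta N$ at some point where all constraints are positive. Call the other $N+2$ of the $n$ indices *reserved*. Then:

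(a) If $\alpha(G)\ge k$, there is a scaled weight vector, equal to $1$ on the reserved indices, whose tilted centers satisfy $f\ge k-\eta N$ for all $|\tau|\le1$.

(b) If $\alpha(G)\le k-4\delta N$, the tilted centers of all scaled weight vectors satisfy $f\le k-3\eta N$ for all $\tau\le1$.

**Proof:** In both cases below, the list of constraints is completed to length $n-N-2$ by constant constraints. Setting all variables to a small positive value makes all constraints positive and gives $f<\delta N$. In part (a), $I$ denotes an independent set of size $k$.

*Case 1: $1\le p\le\infty$.* Let $\eta=\delta$. Fix $\varepsilon$ so that $1-2\varepsilon\ge\omega$ and $\phi_p(1\pm2\varepsilon)\le\theta$; for $p=\infty$, replace the second requirement by $2\varepsilon\le\theta$. For an integer $K\ge4/\omega$ to be chosen below, put

$$M=\lceil6(K+7)/(\eta\varepsilon)^2\rceil,\qquad n=(2M+K+7)N .$$

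Then $n\le C_2KN$, where $C_2$ does not depend on $K$. For each $v$, add to $Q_0$ a variable $t_v$, the two constraints

$$t_v\quad\text{and}\quad t_v-2u_v+1,\tag{11}$$

and $K$ copies of $2-t_v$. Let $f=\sum_vt_v$.

For (a), use $w^I$, which is admissible. The point $u=t=1_I$ lies in $Q$, and $\ell\le(K+5)N$. Lemma 3.2 gives

$$\|u-1_I\|\le\eta\sqrt N/2 .\tag{12}$$

Hence $f\ge\sum_{v\in I}(2u_v-1)\ge k-\eta N$.

For (b), let $g_v=\max(0,2u_v-1)$, and let $a_v$ be the sum of the weights of the two constraints (11). Both constraints have value at least $t_v-g_v>0$. Stationarity in $t_v$ gives

$$\frac{a_v}{t_v-g_v}\ge\frac{\omega K}{2-t_v}-\tau\ge\frac{\omega K}2-1\ge\frac{\omega K}4 .$$

Thus $f\le\sum_vg_v+8\bar aN/(\omega K)$, where $\bar a$ is the mean weight of the $2N$ constraints (11).

If $p=\infty$, then $\bar a\le1+\theta$. Otherwise Jensen's inequality gives $\phi_p(\bar a)\le\theta n/(2N)\le\theta C_2K/2$, and $\phi_p(t)/t\to\infty$ as $t\to\infty$. In either case $\bar a=o(K)$ as $K\to\infty$, uniformly in $G$ and $w$. Fix $K$ so that $8\bar a/(\omega K)\le\eta$ always holds. Then for every graph, every scaled weight vector and every $\tau\le1$,

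$$f\le\sum_v\max(0,2u_v-1)+\eta N .\tag{13}$$

The sum is at most $\alpha(G)$, which proves (b).

*Case 2: $1/2<p<1$ and $\theta<\theta^*$.* Large weights are now too cheap for the argument of Case 1, so we use Lemma 3.3. That lemma is useful when the divergence available to $Q_0$ is close to $2k\Lambda$. We add a variable that forces the rest of the allowance in (10) to be spent elsewhere.

Let $\eta=\kappa\delta/100$. We choose first a sufficiently small $\varepsilon$ and then a sufficiently large integer $q$, both independently of $G$ and $k$. Put

$$M=q^4,\qquad n=4MN,\qquad J=D-(1-p)\Lambda(2k+\eta N).$$

Implied constants below do not depend on $q$, $G$ or $k$, and those in $O(\varepsilon)$ do not depend on $\varepsilon$. Since $\Lambda=2\varepsilon^2q^4$, terms $O(q^3N)$ and $O(q^{4p}N)$ are arbitrarily small multiples of $\Lambda N$ when $q$ is large.

For small $\varepsilon$ we have $D/2\le J\le D$ and $1-2\varepsilon\ge\omega'$. Compute an integer $L$ within $1$ of $J/(\omega'q)$; this takes polynomial time because $\sigma$ is a fixed algebraic number. Then $L=\Theta(q^3N)$, and $N\le L\le n$ for large $q$.

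Add to $Q_0$ one variable $t$, the constraints $t$ and $L-t$, and $q^3N$ copies of $t+q^2N$. For large $q$, at least $MN$ constant constraints are needed to complete the list. Let

$$f=\sum_vu_v-t .$$

The tilted problem separates into a problem on $Q_0$ and a problem in $t$. Let $w_t$ and $w_L$ be the weights of $t$ and $L-t$, and let $S$ be the total weight of the copies of $t+q^2N$. Stationarity in $t$ reads

$$\frac{w_L}{L-t}=\frac{w_t}t+\frac S{t+q^2N}-\tau .\tag{14}$$

For (a), use $w^I$ on $Q_0$, weight $\omega'$ on each copy of $t+q^2N$, weight $1$ on the reserved indices, and

$$w_t=1,\qquad w_L=L(\omega'q+1+1/\eta)=J+O(q^3N).$$

Give the constant constraints equal weights such that $e^Tw=n+D$. Their total excess over unit weights is $D-J+O(q^3N)$, which lies in $[0,2\Lambda N]$ for large $q$. Each of them therefore has weight in $[1,1+4\varepsilon^2]$, and their total divergence is at most $8\varepsilon^4n=16\varepsilon^2\Lambda N$. By (5) and (9),

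$$\begin{aligned}\sum_i\phi_p(w_i)&\le2k\Lambda+\frac J{1-p}+O(\varepsilon)\Lambda N+O(q^3N)\\&=\frac D{1-p}-\eta\Lambda N+O(\varepsilon)\Lambda N+O(q^3N).\end{aligned}$$

So (10) holds for small $\varepsilon$ and large $q$.

Now let $|\tau|\le1$. Equation (14) gives $1/t\ge w_L/L-\omega'q-1=1/\eta$, so $t\le\eta\le\eta N/2$. Lemma 3.2, applied to $Q_0$ with $\Lambda\ge60/\eta^2$, again gives (12). Hence $\sum_vu_v\ge k-\eta N/2$, and $f\ge k-\eta N$.

For (b), consider any graph, any scaled weight vector and any $\tau\le1$, and suppose that $f>0$ at the tilted center. Then $t<N$, and (14) gives

$$w_L\ge(L-N)\Big(\frac{\omega'q^3}{1+q^2}-1\Big)\ge(L-N)(\omega'q-2)\ge J-O(q^3N).$$

Since $w_L\le n/\omega$, we have $w_L^p=O(q^{4p}N)$. By (9), $\phi_p(w_L)\ge J/(1-p)-\eta\Lambda N$ for large $q$. By (10), the constraints of $Q_0$ then have total divergence at most $\Lambda(2k+2\eta N)$. We may assume $\varepsilon\le\varepsilon_0$ and $C_1(\varepsilon+1/\Lambda)\le\eta$. Lemma 3.3 now shows that

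$$f>0\quad\Longrightarrow\quad\sum_v\Big(2u_v+\frac\kappa2u_v(1-u_v)^2\Big)\le2k+3\eta N .\tag{15}$$

Suppose that $\alpha(G)\le k-4\delta N$ but $f>k-3\eta N$. Then $f>0$, and $U=\sum_vu_v>k-3\eta N$. The coordinates with $u_v\le1/2$ have sum at least $U-\alpha(G)>\delta N$, and each has $(1-u_v)^2\ge1/4$. So the sum in (15) exceeds $2k-6\eta N+\kappa\delta N/8$. This gives $\kappa\delta/8<9\eta$, contrary to the choice of $\eta$. $\square$

**Lemma 4.2** There is a polytope for which $\mathcal C(W_n)$ is not convex.

**Proof:** Apply the construction to a single edge, with $N=2$ and $k=1$. Fill the reserved indices with constant constraints and take $\tau=0$. The two one-vertex independent sets give two points of $\mathcal C(W_n)$. By (a) and (12), their midpoint has $f\ge1-2\eta$ and $|u_v-1/2|\le\eta$ for both vertices.

Suppose the midpoint belongs to $\mathcal C(W_n)$. In Case 1, (13) gives $1-2\eta\le6\eta$, which is false for $\eta\le1/10$. In Case 2 we have $u_v(1-u_v)^2\ge1/10$, so (15) gives $2-4\eta+\kappa/10\le2+6\eta$. This is false for $\eta\le\kappa/1000$. $\square$

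We can now prove the main result.

**Theorem 4.1** Fix rational $\omega\in(0,1)$ and $\theta>0$, and let $p$ be a fixed rational number or $\infty$. In the convex range:

(1) $\mathcal C(W_n)$ is always convex, and admissible weights that solve (MAX) or (MIN) within a factor $1+2^{-B}$ can be found in time polynomial in $B$ and the input size.

In the nonconvex range, $\mathcal C(W_n)$ need not be convex, and there is a constant $c_1=c_1(p,\theta,\omega)>0$ such that:

(2) It is NP-hard to approximate the value of (MIN) within a factor $c_1n$, while $w=e$ achieves the factor $n/\omega$.

(3) If $p\ge1$, it is NP-hard to approximate the value of (MAX) within a factor $c_1\rho_n$, while the factor $O(\rho_n)$ is achievable in polynomial time.

(4) If $p<1$, it is NP-hard to approximate the value of (MAX) within a factor $1+c_1$, while a constant factor is achievable in polynomial time.

The hardness statements hold even if the guarantee is required only for large $n$. They also apply to algorithms that return admissible weights, since the center for given weights can be approximated in polynomial time (Ref. 5).

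**Proof:** (1) This follows from Lemma 2.3. By (4), the values $x_1^w$ have a positive lower bound of polynomial size, so an absolute error bound yields a relative one.

In the nonconvex range, nonconvexity is Lemma 4.2 and the positive statements are Lemma 2.1. For the lower bounds, start from Lemma 4.1 and put $T=k-2\eta N\ge2\delta N$. We place new constraints in the reserved indices and fill any that remain with constant constraints. The new constraints depend on the variables of $Q$ only through $f$. By stationarity and concavity, the center of the enlarged polytope therefore projects to a tilted center of $Q$. Whenever $\alpha(G)\ge k$, we use the weights from Lemma 4.1(a).

(2) Add the constraint $x_1=T-f$. The enlarged system has a point where all constraints are positive, because $T>\delta N$. The tilt is $\tau=-w_1/x_1<0$.

If $\alpha(G)\le k-4\delta N$, then (b) gives $x_1\ge\eta N$ for all scaled weight vectors. If $\alpha(G)\ge k$, then $f<T<k-\eta N$, so (a) forces $\tau<-1$. As $w_1=1$, this means $x_1<1$. The optimal values in the two cases differ by a factor of at least $\eta N\ge\eta n/C$, and Lemma 3.1 applies.

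(3) Add a variable $r$, the constraints $x_1=r$ and $x_2=r-f+T$, and $N$ copies of $4N-r$. All of them are positive at $r=3N$. If $S$ is the total weight of the copies, the center satisfies

$$\frac{w_1}{x_1}+\frac{w_2}{x_2}=\frac S{4N-r},\qquad\tau=-\frac{w_2}{x_2}<0 .\tag{16}$$

Suppose that $\alpha(G)\le k-4\delta N$. Then $f<T$ by (b), so $x_2>x_1$. Since $S\ge\omega N$, (16) gives $(w_1+w_2)/x_1\ge\omega/4$. By Lemma 2.1, $x_1\le8\max(w)/\omega=O(n/\rho_n)$.

Suppose instead that $\alpha(G)\ge k$, so that $w_1=w_2=1$ and $S=N$. If $x_2<1$, then $r<2N+1$, and the first equation in (16) has left side greater than $1$ and right side less than $1$. Hence $x_2\ge1$ and $|\tau|\le1$. By (a), $x_1>f-T\ge\eta N$. The optimal values in the two cases differ by a factor $\Omega(\rho_n)$.

(4) Add the constraint $x_1=2n/\omega+f$. Since $f\ge-n$, we have $x_1\ge n/\omega\ge w_1$. The tilt $\tau=w_1/x_1$ therefore lies in $(0,1]$. By (a) and (b), the optimal value is at least $2n/\omega+k-\eta N$ in one case and at most $2n/\omega+k-3\eta N$ in the other. The ratio of these numbers is at least $1+2\eta\omega/(3C)$. $\square$

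## 5 Concluding Remarks

If weights of mean one are restricted only by a positive lower bound, as in the complexity analysis of Zhang and El-Bakry, then their choice can be optimized to any accuracy in polynomial time. The same holds under an additional divergence bound of order at most $1/2$. Under a bound of any higher order that is not redundant, this is impossible unless P = NP. Raising only the weight of the desired variable then has the best worst-case ratio for (MAX), up to a constant factor. Two-sided bounds $\omega\le w_i\le1+\theta$ are the extreme case: however narrow the fixed interval, no polynomial algorithm improves on the worst-case ratio of the unweighted center by more than a constant factor, unless P = NP.

We have not determined the best constants, and our hard instances contain repeated constraints. The lower bounds also keep $\theta$ fixed, which for $p=2$ corresponds to a Euclidean ball of radius proportional to $\sqrt n$. Section 2 shows that the set of centers is convex for balls about $e$ of radius at most $1/2$. We do not know the largest radius for which convexity always holds.
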